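\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\mA{\mathcal A}
\def\mD{\mathcal D}
\def\mE{\mathcal E}
\def\mG{\mathcal G}
\def\mL{\mathcal L}
\def\mS{\mathcal S}
\def\mU{\mathcal U}
\def\sO{\mathscr O}
\def\sR{\mathscr R}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\bf\Large An Elementary Proof of the Consistency of\\[4pt]
Subsampling Spectral Clustering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Subsampling spectral clustering estimates the communities of all $N$ nodes of a network from the edges that meet $n$ sampled nodes. We derive its consistency from one short count of walks, without matrix concentration inequalities, the Davis--Kahan theorem, or leave-one-out arguments. The count gives the singular vector bound of Deng et al.\ (2021) with the same constant. Their bound on the misclustered rate under the stochastic block model is false as stated, and we give a counterexample. We prove that it holds as stated whenever it is smaller than $1/N$, that is, whenever it asserts exact recovery, and that it holds in every case once a factor $1/N$ is removed. The degree-corrected model is also treated.
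\end{abstract}

\section{INTRODUCTION}

Spectral clustering is a standard method of community detection, but it is costly on large networks. \citet{deng2021} proposed subsampling spectral clustering (SSC), which uses only $n$ randomly chosen columns of the $N\times N$ adjacency matrix. Their main result (Theorem 2 there) concerns a stochastic block model (SBM) with $K$ communities, density $\rho_N$, and eigengap $\lambda_K$. It states that, for some constant $c_0$ and with probability at least $1-1/N$, the set $\sR$ of misclustered nodes satisfies
\begin{equation}\label{eq:claim}
\frac{|\sR|}{N}\le\frac{c_0\tau_N}{N},
\qquad\text{where}\quad
\tau_N=\frac{K\log\{4N(N+n)\}}{n\rho_N\lambda_K^2}.
\end{equation}

The literature offers two routes to results of this kind. The first controls the singular vectors in Frobenius norm. It combines a matrix concentration inequality and a Chernoff bound for the degrees \citep{oliveira2009,chung2011} with the Davis--Kahan theorem and an analysis of k-means; see \citet{qin2013} and, for rectangular matrices, \citet{rohe2016}. Recently, \citet{qing2026} followed a similar route for the unnormalized column-subsampled matrix. This route gives a misclustered rate of order $\tau_N$, and not $\tau_N/N$.

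When $c_0\tau_N<1$, however, \eqref{eq:claim} says that no node is misclustered. This calls for the second route, which controls every row of the singular vectors. At logarithmic degree, the available proofs add to the tools above either a leave-one-out analysis \citep{abbe2020,dengling2021} or an iterated contraction argument \citep{su2020}. \citet{pensky2024} applies row-wise perturbation bounds to the perfect clustering of a sampled subnetwork. The work closest to ours in method is that of \citet{eldridge2018}, who follow \citet{erdos2013} and expand the eigenvectors in a Neumann series. Their result for the SBM concerns the unnormalized adjacency matrix and requires degrees of order $(\log N)^{2+c}$ with $c>0$.

In this paper, one counting lemma serves both purposes. We regard the noise in the edges as a step of a walk, and the noise in the degrees as a step after which the walk stays in place. A crude count of such walks, in the manner of \citet{furedi1981}, then bounds the spectral norm of the noise, the deviations of all degrees, and the terms of the Neumann series. We keep the total number of steps of order $\log N$, so logarithmic degrees suffice. Apart from basic linear algebra and the inequalities of Markov and Chebyshev, we cite only a tail bound for the number of sampled nodes in a community.

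We do not prove \eqref{eq:claim} without restriction, because it is false. It fails for an SBM that meets all the conditions of \citet{deng2021}, including their condition on the subsample size. We prove their singular vector bound (Theorem 1 there) in full, the bound \eqref{eq:claim} whenever $c_0\tau_N<1$, and the bound $|\sR|/N\le c_0\tau_N$ in all cases.

Section 2 recalls the models and the algorithm. Section 3 states the results and the counterexample, and Section 4 concludes. Appendix A contains the counting lemma, and Appendix B contains the remaining proofs.

\section{SUBSAMPLING SPECTRAL CLUSTERING FOR BLOCK MODELS}

\subsection{The Block Model and Its Degree Correction}

Let $z\in[K]^N$ be a vector of labels, where $[K]=\{1,\dots,K\}$ and $K$ is fixed, and let $N_k$ be the size of community $k$. Given a symmetric $B\in(0,1)^{K\times K}$ and numbers $\theta_i>0$, put $\mA_{ij}=\theta_iB_{z_iz_j}\theta_j$, and suppose that all $\mA_{ij}\le1$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $\mA_{ij}$. This is the degree-corrected SBM (DCSBM). The SBM is the case $\theta_i\equiv1$.

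\subsection{The SSC Algorithm}

Draw a set $\mS$ of $n\ge K$ nodes uniformly at random, independently of $A$. Let $A^s$ be the $N\times n$ matrix formed by the corresponding columns of $A$. Let $D^s_r$ and $D^s_c$ be the diagonal matrices of its row and column sums, and put
\[
L^s=(D^s_r)^{-1/2}A^s(D^s_c)^{-1/2},
\]
with the convention $0^{-1/2}=0$. The $K$ leading left singular vectors of $L^s$ form a matrix $\wh U$ with rows $\wh U_1,\dots,\wh U_N$.

\textbf{Case 1 (SBM).} SSC applies k-means to these rows. That is, it minimizes $\sum_i\|\wh U_i-c_i\|^2$ over centroids $c_1,\dots,c_N$ that take at most $K$ distinct values.

\textbf{Case 2 (DCSBM).} SSC scales each nonzero row to unit length before applying k-means.

\section{THEORETICAL PROPERTIES OF THE SSC ALGORITHM}

We first list the assumptions and describe the population singular vectors. We then state the consistency results, and finally the counterexample. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

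\subsection{Basic Assumptions}

\citet{deng2021} consider assortative networks under two assumptions.
\begin{enumerate}
\item[(A1)] (Balance) The ratio $\alpha_N=\min_kN_k/N$ is at least a constant multiple of $1/\log N$.
\item[(A2)] (Sparsity) $B=\rho_N\wt B$ for a fixed $\wt B\in(0,1)^{K\times K}$, with $\rho_N\to0$ and $N\rho_N/\log N\to\infty$.
\end{enumerate}
Their condition on the subsample size is
\begin{equation}\label{eq:size}
n\ge(\rho_N\alpha_N)^{-1}\log(KN).
\end{equation}
Of all these conditions, our theorems use only the form $B=\rho_N\wt B$. We write $b>0$ for the smallest entry of $\wt B$.

\subsection{Population Analysis}

Define $\mA^s$, $\mD^s_r$, $\mD^s_c$, $\mL^s$, and $\wh\mU$ as in Section 2.2, with $\mA$ in place of $A$. Let $\delta_N$ be the smallest row sum of $\mA^s$. The matrix $\mL^s$ has rank at most $K$, and $\lambda_K$ denotes its $K$th singular value. These quantities depend on $\mS$. All our bounds are void when $\lambda_K=0$, so we consider only samples with $\lambda_K>0$. Under the SBM with (A2), the row and column sums satisfy
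\begin{equation}\label{eq:deg}
bn\rho_N\le\mD^s_{r,i}\le n\rho_N,
\qquad
bN\rho_N\le\mD^s_{c,j}\le N\rho_N.
\end{equation}

\begin{proposition}[\textbf{Structure of singular vectors}]\label{pro:pop}
Let $\sO$ be a $K\times K$ orthogonal matrix. Under the DCSBM, the normalized rows of $\wh\mU\sO$ take $K$ orthonormal values, one on each community. Under the SBM with (A2), row $i$ of $\wh\mU\sO$ equals $\nu_{z_i}$, where $\nu_1,\dots,\nu_K$ are orthogonal and $\|\nu_k\|^2=1/N_k$. In this case, moreover, $b^2\lambda_K^2\le\alpha_N$.
\end{proposition}

\noindent
The description of the rows is standard \citep{rohe2011,qin2013}. A proof is included in Appendix B.1.

\subsection{Consistency of the SSC Algorithm}

\begin{theorem}[\textbf{Convergence of singular vectors}]\label{the:vec}
Under the SBM or the DCSBM, and conditionally on $\mS$, there is an orthogonal matrix $\sO$ such that, with probability at least $1-1/(2N)$,
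\begin{equation}\label{eq:vec}
\|\wh U-\wh\mU\sO\|_F\le\frac{8\sqrt6}{\lambda_K}\sqrt{\frac{K\log\{4N(N+n)\}}{\delta_N}}.
\end{equation}
\end{theorem}

\noindent
The proof is in Appendix B.2. This contains Theorem 1 of \citet{deng2021}, with the same constant. We use this matrix $\sO$ in their definition of the clustering error.

\begin{definition}[\textbf{Misclustered nodes}]
The set $\sR$ consists of the nodes $i$ for which $c_i$ is strictly closer to some other row of $\wh\mU\sO$ than to row $i$. Under the DCSBM, the rows are first normalized.
\end{definition}

\begin{theorem}[\textbf{Consistency under the SBM}]\label{the:sbm}
Consider the SBM with (A2). There is a constant $c_0$, depending only on $K$ and $b$, such that both of the following hold with probability at least $1-1/N$.
\begin{enumerate}
\item[(a)] $|\sR|/N\le c_0\tau_N$.
\item[(b)] If $c_0\tau_N<1$, then the clusters are exactly the communities and $\sR$ is empty. In particular, \eqref{eq:claim} holds.
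\end{enumerate}
\end{theorem}

\noindent
The two parts are proved in Appendices B.3 and B.4. We make three comments. First, part (a) follows from Theorem \ref{the:vec} in a few lines, with the constant $1536/b$. Second, the condition in (b) is, up to a constant, the condition under which \eqref{eq:vec} improves on the trivial bound $\sqrt{2K}$. It holds for large $N$ if $\lambda_K$ is bounded below and $n\rho_N/\log N\to\infty$, for instance with $\rho_N=1/\log N$ and $n\ge(\log N)^3$. Third, part (b) needs degrees of order $\lambda_K^{-2}\log N$ and no separate balance condition. For the full normalized adjacency matrix, \citet{su2020} assume balanced communities and degrees of order $\lambda_K^{-4}\log N$, although they allow $K$ to grow.

\begin{theorem}[\textbf{Consistency under the DCSBM}]\label{the:dc}
Consider the DCSBM, and let $m$ be the smallest norm of a row of $\wh\mU$. With probability at least $1-1/N$,
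\[
\frac{|\sR|}{N}\le\frac{12288\,K\log\{4N(N+n)\}}{N\delta_Nm^2\lambda_K^2}.
\]
\end{theorem}

\noindent
The proof is in Appendix B.3. This gives the bound in Theorem 3 of \citet{deng2021} when $\delta_N$ is at least a constant multiple of $n\rho_N$. That is the case if the $\theta_i$ are bounded below, as in their simulations. We take $m$ before the rows are normalized, in agreement with their discussion of that theorem.

\subsection{Failure of the Unrestricted Bound}

\begin{proposition}[\textbf{Counterexample}]\label{pro:false}
Consider the SBM with $K=2$, $\rho_N=1/\log N$, $n=\lceil25(\log N)^2\rceil$, and
\[
\wt B=\frac12\begin{pmatrix}1+h&1\\1&1+h\end{pmatrix},\qquad h=10^{-3}.
\]
There is a constant $C$ with the following property. For every large $N$ there are labels with $1/21\le\alpha_N\le1/19$ such that, with probability at least $1/3$, we have $\tau_N\le C$ and $|\sR|\ge\sqrt N$ for every choice of $\sO$.
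\end{proposition}

\noindent
The proof is in Appendix B.5. This model is assortative and satisfies (A1), (A2), and \eqref{eq:size}, while \eqref{eq:claim} would give $|\sR|\le c_0C$. Thus no constant $c_0$ makes \eqref{eq:claim} true in general, even if it may depend on $\wt B$. The reason is that the sampled columns carry too little information about the individual labels.

\section{CONCLUDING REMARKS}

One moment bound yields the convergence of the singular vectors of SSC, its misclustered rate, and exact recovery. Under the SBM, every label is recovered once $n\rho_N\lambda_K^2$ exceeds a sufficiently large multiple of $\log N$, whereas a small multiple may leave polynomially many errors. We have not sought the best constant. It would also be of interest to extend the weighted count to exact recovery under the DCSBM.

\appendix

\section{THE COUNTING LEMMA}

Fix $\mS$. We view $A^s$ as a bipartite graph with $N$ row vertices and $n$ column vertices. Thus a \emph{vertex} is a node together with a side. Put
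\[
G=\begin{pmatrix}0&A^s\\(A^s)^\top&0\end{pmatrix},\qquad
\mG=\begin{pmatrix}0&\mA^s\\(\mA^s)^\top&0\end{pmatrix},\qquad
\xi=G-\mG.
\]
Let $D$ and $\mD=\operatorname{diag}(d_u)$ be the diagonal matrices of the row sums of $G$ and $\mG$. By the symmetry of $\mA$, the column sum of a sampled node in $\mA^s$ is at least its row sum. Hence $d_u\ge\delta_N$ for every vertex $u$. The edge noise $X=\mD^{-1}(G-\mG)$ and the degree noise $Y=\mD^{-1}(D-\mD)$ act by
\begin{equation}\label{eq:XY}
(Xx)_u=\sum_v\frac{\xi_{uv}}{d_u}\,x_v,
\qquad
(Yx)_u=\sum_v\frac{\xi_{uv}}{d_u}\,x_u,
\end{equation}
where $v$ runs over the side opposite to $u$.

\begin{lemma}[\textbf{Moments of products}]\label{lem}
Let $t,q,p$ be positive integers with $tq=2p$, and let $\eta\ge(p/\delta_N)^{1/2}$. Let $w_v$ be fixed weights, depending only on the node of $v$, such that $1\le w_v\le1/\eta$ and $\sum_v\mG_{uv}w_v^2\le\gamma d_u$ for all $u$. Let $W$ be a product of $t$ factors, each equal to $X$ or $Y$. Then, for every vertex $o$ and every fixed vector $x$ with $|x_v|\le w_v$,
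\[
\big|E\{(Wx)_o^q\}\big|\le(4\gamma\eta^2)^p\,w_o^q.
\]
\end{lemma}

\noindent
The weights are needed only for Theorem \ref{the:sbm}(b). Elsewhere $w\equiv1$ and $\gamma=1$, and then \eqref{eq:ends} below is trivial.

\begin{proof}
By \eqref{eq:XY}, $(Wx)_o^q$ is a sum over $q$-tuples of walks from $o$, each with $t$ steps. A step at $u$ picks a vertex $v$ on the other side and contributes $\xi_{uv}/d_u$. The walk then moves to $v$ if the factor is $X$, and stays at $u$ if it is $Y$. Each walk also contributes the value of $x$ at its end.

List the $2p$ steps, one walk after another. Call a step \emph{new} if the node it picks is neither the node of $o$ nor a node picked earlier, and \emph{old} otherwise. Let $(u_1,v_1),\dots,(u_r,v_r)$ be the new steps. They use $r$ different edges, where an edge is an unordered pair of distinct nodes. The variables $\xi$ on different edges are independent and centered. So a term has mean zero unless each of these $r$ edges is used again, necessarily by an old step. We keep only the terms with this property, for which $r\le p$. Since $|\xi_{uv}|\le1$ always and $E\xi_{uv}^2\le\mG_{uv}$, the product of the $\xi$'s in such a term has mean at most $\prod_a\mG_{u_av_a}$ in absolute value.

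Next, we bound the values of $x$. Let $q_a$ be the number of walks that pick the node of $v_a$. In each of them, assign to $a$ the first step that picks this node. If $q_a=1$, also assign to $a$ the second use of the edge $\{u_a,v_a\}$. That use lies in the same walk, so it picks a node that this walk has already picked or started from. Thus no step is assigned twice, and $\sum_a\max(q_a,2)\le2p$. A walk ends at $o$ or at a vertex it has picked. Hence the product of the $q$ values of $|x|$ is at most
\begin{equation}\label{eq:ends}
w_o^q\prod_{a=1}^r w_{v_a}^{\max(q_a,2)}\le w_o^q\,\eta^{-(2p-2r)}\prod_{a=1}^rw_{v_a}^2.
\end{equation}

Finally, group the terms by \emph{shape}. A shape records which steps are new and, for each old step, which of $o,v_1,\dots,v_r$ has the node that it picks. An old step has at most $p$ choices: if $r<p$, there are at most $r+1\le p$ nodes, and if $r=p$, the step must repeat one of the $p$ new edges. So there are at most $\binom{2p}{r}p^{2p-r}$ shapes with $r$ new steps. Within a shape, a term is determined by $v_1,\dots,v_r$, and $u_a$ is determined by $v_1,\dots,v_{a-1}$. Summing $\prod_a\mG_{u_av_a}w_{v_a}^2/d_{u_a}$ over $v_r$, then over $v_{r-1}$, and so on, gives at most $\gamma^r$. The denominator of each old step is at least $\delta_N$. Since $p/\delta_N\le\eta^2$ and $\gamma\ge1$, we obtain
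\[
\big|E\{(Wx)_o^q\}\big|
\le w_o^q\sum_{r=0}^p\binom{2p}{r}\Big(\frac{p}{\delta_N}\Big)^{2p-r}\eta^{-(2p-2r)}\gamma^r
\le w_o^q\,4^p\eta^{2p}\gamma^p.\qedhere
\]
\end{proof}

\section{PROOFS OF THE RESULTS}

We write
\[
\ell=\log\{4N(N+n)\},\qquad p_0=\lceil\ell\rceil,\qquad
\eps=(12\ell/\delta_N)^{1/2},\qquad\kappa=\eps/\lambda_K,
\]
so that the right side of \eqref{eq:vec} is $4\sqrt{2K}\,\kappa$. We use Weyl's inequality: corresponding singular values of two matrices differ by at most the spectral norm of their difference. We also use $\|L^s\|\le1$. This holds because, for unit vectors $x$ and $y$,
\[
|x^\top L^sy|\le\frac12\sum_{i,j:\,A^s_{ij}>0}A^s_{ij}\Big(\frac{x_i^2}{D^s_{r,i}}+\frac{y_j^2}{D^s_{c,j}}\Big)\le1.
\]
The same argument for $\mL^s$ gives $\lambda_K\le1$, and hence $\eps\le\kappa$.

\subsection{Proof of Proposition \ref{pro:pop}}

Let $H$ be the $N\times K$ matrix whose $k$th column $H_k$ is the unit vector proportional to $\theta_i^{1/2}$ on community $k$ and zero elsewhere. Row $i$ of $\mL^s$ is $\theta_i^{1/2}$ times a vector that depends only on $z_i$. As $\mL^s$ has rank $K$, it has the same column space as $H$. Therefore $\wh\mU\sO=HQ$ for an orthogonal $Q$, which proves the statements about rows. Under the SBM, \eqref{eq:deg} gives $0\le\mL^s_{ij}\le1/(b\sqrt{Nn})$. Thus $\lambda_K^2\le\|H_k^\top\mL^s\|^2\le N_k/(b^2N)$ for every $k$.\qed

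\subsection{Proof of Theorem \ref{the:vec}}

Take a singular value decomposition $\wh\mU^\top\wh U=Q_1\operatorname{diag}(\omega_k)Q_2^\top$. Put $\sO=Q_1Q_2^\top$ and $\Pi=I-\wh U\wh U^\top$. Since $0\le\omega_k\le1$,
\[
\|\wh U-\wh\mU\sO\|_F^2=2\sum_k(1-\omega_k)\le2\sum_k(1-\omega_k^2)
=2\|\Pi\wh\mU\|_F^2\le2K\|\Pi\wh\mU\|^2.
\]
It suffices to show that $\|\Pi\wh\mU\|\le4\kappa$, so we may assume $\kappa\le1/4$. Then $N\ge\delta_N\ge192\ell\ge192$. Consequently $\ell>10$ and $p_0\le1.1\ell\le3\ell/e$.

Both $X$ and $Y$ are self-adjoint for the Euclidean norm $\|x\|_d=\|\mD^{1/2}x\|$, whose operator norm we also denote by $\|\cdot\|_d$. Apply Lemma \ref{lem} with $q=1$, $t=2p_0$, $w\equiv1$, $\eta^2=p_0/\delta_N$, and $x$ the indicator of $o$. Summing over $o$ gives
\[
E\|X\|_d^{2p_0}\le E\operatorname{tr}X^{2p_0}\le(N+n)(4p_0/\delta_N)^{p_0},
\]
and the same holds for $Y$. By Markov's inequality, each of the two norms exceeds $\eps$ with probability at most $(N+n)\{p_0/(3\ell)\}^{p_0}\le(N+n)e^{-\ell}=1/(4N)$. Hence the event
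\[
\mE=\{\|X\|_d\le\eps,\ \|Y\|_d\le\eps\}
\]
has probability at least $1-1/(2N)$.

Suppose that $\mE$ holds, and let $\wt L=(\mD^s_r)^{-1/2}A^s(\mD^s_c)^{-1/2}$. Then $\|\wt L-\mL^s\|=\|X\|_d\le\eps$. Also $D_{uu}/d_u=1+Y_{uu}\in[1-\eps,1+\eps]$ for every $u$. So $|\wt L_{ij}-L^s_{ij}|\le\eps L^s_{ij}$ for all $i,j$, and thus $\|\wt L-L^s\|\le\eps\|L^s\|\le\eps$. It follows that
\begin{equation}\label{eq:L}
\|L^s-\mL^s\|\le2\eps.
\end{equation}
Now $\|\Pi L^s\|$ is the $(K+1)$th singular value of $L^s$, which is at most $2\eps$ because $\mL^s$ has rank $K$. Therefore $\lambda_K\|\Pi\wh\mU\|\le\|\Pi\mL^s\|\le\|\Pi L^s\|+2\eps\le4\eps$.\qed

\subsection{Proofs of Theorem \ref{the:sbm}(a) and Theorem \ref{the:dc}}

This deduction from \eqref{eq:vec} is that of \citet{rohe2011} and \citet{qin2013}. Under the SBM, the rows $\nu_{z_i}$ are admissible centroids for k-means. Optimality and the triangle inequality give
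\[
\sum_i\|c_i-\nu_{z_i}\|^2\le4\|\wh U-\wh\mU\sO\|_F^2\le128K\kappa^2.
\]
For $k\ne k'$ we have $\|\nu_k-\nu_{k'}\|^2=1/N_k+1/N_{k'}\ge4/N$. So each $i\in\sR$ contributes at least $1/N$ to the sum, and $|\sR|/N\le128K\kappa^2\le1536\tau_N/b$ by \eqref{eq:deg}.

Under the DCSBM, normalizing the rows multiplies the Frobenius error by at most $2/m$, because $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ (with $x/\|x\|=0$ if $x=0$). Distinct normalized population rows are $\sqrt2$ apart, so each $i\in\sR$ contributes at least $1/2$ to the corresponding sum. Thus $|\sR|\le1024K\kappa^2/m^2$, which is Theorem \ref{the:dc}.\qed

\subsection{Proof of Theorem \ref{the:sbm}(b)}

Here $C$ denotes constants that depend only on $K$ and $b$, and $\kappa_0\le1/4$ is a sufficiently small constant of the same kind. Since $\kappa^2\le12\tau_N/b$, a large $c_0$ makes $c_0\tau_N<1$ imply $\kappa\le\kappa_0$. So it suffices to prove exact recovery when $\kappa\le\kappa_0$. We exclude two events of probability at most $1/(4N)$ each, in addition to the complement of $\mE$.

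\medskip\noindent\textbf{Step 1 (The sample).}
We may assume that $\kappa\le\kappa_0$ for at least one sample. Proposition \ref{pro:pop} and $n\ge\delta_N$ then give the deterministic inequality $n\alpha_N\ge12b^2\ell/\kappa_0^2\ge24\ell$. The number $n_k$ of sampled nodes in community $k$ is hypergeometric, so $P(|n_k-En_k|\ge En_k/2)\le2\exp(-En_k/12)$ \citep[Corollary 2.3 and Theorem 2.10]{janson2000}. Hence, except with probability $2Ke^{-2\ell}\le1/(4N)$,
\begin{equation}\label{eq:sample}
nN_k/(2N)\le n_k\le2nN_k/N\qquad\text{for all }k.
\end{equation}

Fix a sample that satisfies \eqref{eq:sample} and $\kappa\le\kappa_0$. Put $w_v=(N/N_k)^{1/2}$ for $v$ in community $k$. By Proposition \ref{pro:pop}, $1\le w_v\le1/(b\lambda_K)\le1/\eps$. The sum of $w_v^2$ is $KN$ over the row vertices and at most $2Kn$ over the column vertices. By \eqref{eq:deg}, these weights are admissible in Lemma \ref{lem} with $\eta=\eps$ and $\gamma=2K/b$.

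\medskip\noindent\textbf{Step 2 (Products of the noise).}
Split the vertices into $2K$ blocks by community and side. Let $x$ equal $w$ on one block and zero elsewhere, and let $W$ be a product of $t\le p_0$ factors $X$ or $Y$. Take $q=2\lceil p_0/t\rceil$. Then $p=tq/2$ lies in $[p_0,2p_0]$, so $p/\delta_N\le\eps^2$. For a row vertex $i$, Lemma \ref{lem} and Markov's inequality show that
\begin{equation}\label{eq:words}
|(Wx)_i|\le(8\sqrt\gamma\,\eps)^t\,w_i
\end{equation}
fails with probability at most $4^{-tq}\le16^{-p_0}$. There are fewer than $2^{p_0+1}\cdot2K\cdot N$ triples $(W,x,i)$. So \eqref{eq:words} holds for all of them, except with probability $4KN8^{-p_0}\le4N^2e^{-2\ell}\le1/(4N)$. From now on, assume this event and $\mE$.

\medskip\noindent\textbf{Step 3 (The rows of $\wh U$).}
Let $\sigma$ be one of the $K$ leading singular values of $L^s$, with left and right singular vectors $\phi$ and $\psi$. By \eqref{eq:L}, $\lambda_K/2\le\sigma\le1$. The vector $f=D^{-1/2}(\phi^\top,\psi^\top)^\top$ satisfies $Gf=\sigma Df$. Multiplying by $(\sigma\mD)^{-1}$ gives
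\[
f=g+Mf,\qquad\text{where}\quad g=\sigma^{-1}\mD^{-1}\mG f,\quad M=\sigma^{-1}X-Y.
\]
On $\mE$ we have $\|f\|_d\le2$ and $\|M\|_d\le3\kappa$, so $\|g\|_d\le4$. The vector $g$ is constant on each block. By \eqref{eq:deg} and \eqref{eq:sample}, the sum of $d_u$ over either block of community $k$ is at least $bN_kn\rho_N/2$. Hence $g$ is a linear combination of the $2K$ vectors $x$ of Step 2, with coefficients at most $C(Nn\rho_N)^{-1/2}$ in absolute value. Likewise, $M^t$ is a linear combination of $2^t$ products $W$, with coefficients at most $(2/\lambda_K)^t$ in absolute value.

Iteration gives $f-g=\sum_{t=1}^{p_0}M^tg+M^{p_0+1}f$. Let $i$ be a row vertex in community $k$, and put $\beta_k=N_k^{-1/2}$. We bound the sum by \eqref{eq:words} and $d_i\le n\rho_N$, and the last term by its norm:
\[
\sqrt{d_i}\,|f_i-g_i|\le C\beta_k\sum_{t=1}^{p_0}(32\sqrt\gamma\,\kappa)^t+2(3\kappa)^{p_0+1}\le C\kappa\beta_k.
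\]
The second inequality uses $32\sqrt\gamma\,\kappa_0\le1/2$ and $(3\kappa_0)^{p_0}\le e^{-\ell}\le\beta_k$. Now $\phi_i=(1+Y_{ii})^{1/2}\sqrt{d_i}f_i$ with $|Y_{ii}|\le\kappa$. The number $\sqrt{d_i}\,g_i$ depends only on $k$ and is at most $4\beta_k$ in absolute value. So $\phi_i$ is within $C\kappa\beta_k$ of it.

This applies to each column of $\wh U$. Therefore any two rows of $\wh U$ in community $k$ are within $C\kappa\beta_k$ of each other. By \eqref{eq:vec}, one of these $N_k$ rows is within $4\sqrt{2K}\,\kappa\beta_k$ of $\nu_k$. For small $\kappa_0$, we conclude that
\begin{equation}\label{eq:rows}
\|\wh U_i-\nu_{z_i}\|\le\beta_{z_i}/6\quad\text{for all }i,
\qquad\text{and}\qquad\|\wh U-\wh\mU\sO\|_F\le1/6.
\end{equation}

\medskip\noindent\textbf{Step 4 (K-means).}
By \eqref{eq:rows}, the optimal cost is at most $1/36$. So each community $k$ has a node with $\|\wh U_i-c_i\|\le\beta_k/6$, and hence some centroid $\wh\nu_k$ lies within $\beta_k/3$ of $\nu_k$. For $k\ne k'$,
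\[
\|\nu_k-\nu_{k'}\|=(\beta_k^2+\beta_{k'}^2)^{1/2}>\tfrac23(\beta_k+\beta_{k'}).
\]
Thus $\wh\nu_1,\dots,\wh\nu_K$ are distinct, and they are all the centroids. If $z_i=k$, then $\|\wh U_i-\wh\nu_k\|\le\beta_k/2<\|\wh U_i-\wh\nu_{k'}\|$. An optimal solution assigns each row to a nearest centroid, so $c_i=\wh\nu_k$. Finally, $\wh\nu_k$ is closer to $\nu_k$ than to any other $\nu_{k'}$, so $\sR$ is empty.\qed

\subsection{Proof of Proposition \ref{pro:false}}

Draw the labels independently, with $P(z_i=1)=1/20$. Let $n_1$ be the number of sampled nodes with label 1. With probability $1-o(1)$, both $N_1/N$ and $n_1/n$ lie in $[1/21,1/19]$, and no row or column of $A^s$ is zero. On this event, the second singular value of $\mA^s$ is at least $(N_1n_1)^{1/2}\rho_Nh/2$. By \eqref{eq:deg}, $\lambda_2\ge h/42$, so $\tau_N$ is bounded by a constant.

Let $T$ be a cluster with $|T|\ge N/2$, chosen from $(\mS,A^s)$ alone. Its centroid $c=\wh U^\top\mathbf 1_T/|T|$ has norm at most $(2/N)^{1/2}$. On the event above, and for every $\sO$, we have $\|\nu_1\|\ge(19/N)^{1/2}$ and $\|\nu_2\|\le(2/N)^{1/2}$. Since $\sqrt{19}>3\sqrt2$, the centroid $c$ is strictly closer to $\nu_2$ than to $\nu_1$. Thus every node of $T$ with label 1 belongs to $\sR$.

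We now count these nodes. Call a row \emph{light} if its sum is at most $8n\rho_N$. By Markov's inequality, each row fails to be light with probability at most $1/8$. So, with probability at least $1/2$, at most $N/4$ rows fail. In that case $T$ contains at least $N/4-n\ge N/5$ light unsampled nodes.

Condition on $\mS$, the sampled labels, and $A^s$. This fixes $T$ and the light rows. The unsampled labels remain independent, because each of them affects only its own row. In such a row, the likelihood ratio of label 1 to label 2 is a product over the entries. An entry equal to one contributes at least $1/(1+h)\ge e^{-h}$. An entry equal to zero contributes at least $1-h\rho_N/(2-\rho_N)\ge e^{-h\rho_N}$. For a light row, the ratio is therefore at least $e^{-9hn\rho_N}\ge N^{-1/4}$, and label 1 has conditional probability at least $N^{-1/4}/20$.

Among $N/5$ or more such nodes, the number with label 1 is a sum of independent indicators with mean at least $N^{3/4}/100$. By Chebyshev's inequality, it exceeds $\sqrt N$ with probability $1-o(1)$. Hence all the required events hold together with probability at least $1/2-o(1)$. Averaging over $z$ gives a fixed label vector, with $1/21\le N_1/N\le1/19$, for which they hold with probability at least $1/3$.\qed

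\begin{thebibliography}{99}

\bibitem[Abbe et al.(2020)]{abbe2020}
Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020), ``Entrywise eigenvector analysis of random matrices with low expected rank,'' \emph{The Annals of Statistics}, 48, 1452--1474.

\bibitem[Chung and Radcliffe(2011)]{chung2011}
Chung, F. and Radcliffe, M. (2011), ``On the spectra of general random graphs,'' \emph{Electronic Journal of Combinatorics}, 18, P215.

\bibitem[Deng et al.(2021)]{deng2021}
Deng, J., Huang, D., Ding, Y., Zhu, Y., Jing, B., and Zhang, B. (2021), ``Subsampling spectral clustering for stochastic block models in large-scale networks,'' arXiv:2110.13613. Statements are quoted from the main text of the arXiv version with this title.

\bibitem[Deng, Ling, and Strohmer(2021)]{dengling2021}
Deng, S., Ling, S., and Strohmer, T. (2021), ``Strong consistency, graph Laplacians, and the stochastic block model,'' \emph{Journal of Machine Learning Research}, 22; arXiv:2004.09780.

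\bibitem[Eldridge et al.(2018)]{eldridge2018}
Eldridge, J., Belkin, M., and Wang, Y. (2018), ``Unperturbed: spectral analysis beyond Davis--Kahan,'' in \emph{Algorithmic Learning Theory}; arXiv:1706.06516.

\bibitem[Erd\H{o}s et al.(2013)]{erdos2013}
Erd\H{o}s, L., Knowles, A., Yau, H.-T., and Yin, J. (2013), ``Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law,'' \emph{The Annals of Probability}, 41, 2279--2375.

\bibitem[F\"uredi and Koml\'os(1981)]{furedi1981}
F\"uredi, Z. and Koml\'os, J. (1981), ``The eigenvalues of random symmetric matrices,'' \emph{Combinatorica}, 1, 233--241.

\bibitem[Janson et al.(2000)]{janson2000}
Janson, S., {\L}uczak, T., and Ruci\'nski, A. (2000), \emph{Random Graphs}, New York: Wiley.

\bibitem[Oliveira(2009)]{oliveira2009}
Oliveira, R. I. (2009), ``Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges,'' arXiv:0911.0600.

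\bibitem[Pensky(2024)]{pensky2024}
Pensky, M. (2024), ``Davis--Kahan theorem in the two-to-infinity norm and its application to perfect clustering,'' arXiv:2411.11728.

\bibitem[Qin and Rohe(2013)]{qin2013}
Qin, T. and Rohe, K. (2013), ``Regularized spectral clustering under the degree-corrected stochastic blockmodel,'' in \emph{Advances in Neural Information Processing Systems}, 26.

\bibitem[Qing(2026)]{qing2026}
Qing, H. (2026), ``A subsampled Davis--Kahan bound for large-scale eigenspace estimation,'' arXiv:2609.09211.

\bibitem[Rohe et al.(2011)]{rohe2011}
Rohe, K., Chatterjee, S., and Yu, B. (2011), ``Spectral clustering and the high-dimensional stochastic blockmodel,'' \emph{The Annals of Statistics}, 39, 1878--1915.

\bibitem[Rohe et al.(2012)]{rohe2016}
Rohe, K., Qin, T., and Yu, B. (2012), ``Co-clustering for directed graphs: the stochastic co-blockmodel and spectral algorithm Di-Sim,'' arXiv:1204.2296.

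\bibitem[Su et al.(2020)]{su2020}
Su, L., Wang, W., and Zhang, Y. (2020), ``Strong consistency of spectral clustering for stochastic block models,'' \emph{IEEE Transactions on Information Theory}, 66, 324--338; arXiv:1710.06191.

\end{thebibliography}

\end{document}
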